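# A short proof of the residual bound for mixed-precision iterative refinement of low-rank Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner and Liu have bounded, to first order, the rate of residual reduction and the limiting residual of mixed-precision iterative refinement for $AX+XA^T+LSL^T=0$. We prove their theorem from a single lemma on the compression of a factored symmetric matrix. The lemma treats compression as a backward stable eigensolver for a matrix that is never formed, and it covers both the residual factorization and the solution update. Under their assumptions on the inner solver, the QR factorization and the eigensolver, and provided that two error coefficients are below one, we obtain a residual recurrence in which no term is neglected. Deleting its second-order terms gives their theorem. The same lemma yields their bounds for the Cholesky-type scheme.

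**Keywords:** Lyapunov equations, iterative refinement, mixed precision, rounding error analysis, low-rank compression

**Novelty statement:** The algorithm and the first-order theorem are due to Benner and Liu. This paper contributes a shorter proof, which also bounds the higher-order terms and needs no approximation based on the ranks being much smaller than $n$.

## 1 Introduction

We consider the Lyapunov equation

$$
\mathcal L(X)+LSL^T=0,\qquad \mathcal L(X):=AX+XA^T, \tag{1.1}
$$

with $A\in\mathbb R^{n\times n}$ Hurwitz, $L\in\mathbb R^{n\times m}$, and $S$ symmetric positive semidefinite (PSD). For small $m$ one usually seeks an approximation $X\approx ZYZ^T$ in which $Z$ has few columns. Mixed-precision iterative refinement (IR) computes such factors in a low precision and then improves them, reserving higher precisions for the residual and the update.

Refinement of a Cholesky-type factor was proposed by Benner et al. [2]. Benner and Liu [3] introduced an $LDL^T$-type variant and analyzed both schemes. Their main result [3, Thm. 2.1] involves the coefficients

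$$
\begin{aligned}
\phi_i&=\psi+2\sqrt{m_i}\,\eta_r+3u_s+2b_2\sqrt{r_i}\,(b_1+m_i^{3/2})\tilde\gamma_n^r,\\
\xi_i&=2\sqrt{p_i}\,\eta_s+\eta_n+2b_3\sqrt{q_i}\,p_i^{3/2}\tilde\gamma_n^c,
\end{aligned} \tag{1.2}
$$

whose ingredients are defined, together with the standing assumptions, in Section 2. It states that if the solver error $\psi$ is small enough and $\phi:=\sup_i\phi_i<1$, then the residuals $R_i$ of the computed iterates $\widehat X_i$ satisfy, to first order,

$$
\|R_{i+1}\|\lesssim\phi_i\|R_i\|+\xi_i\|\mathcal L\|\,\|\widehat X_{i+1}\|,
\qquad
\limsup_{i\to\infty}\|R_i\|\lesssim\frac{\|\mathcal L\|}{1-\phi}\sup_i\xi_i\|\widehat X_{i+1}\|. \tag{1.3}
$$

The proof in [3] follows the computed, nearly orthogonal factors through the residual factorization and then through the solution update, in some thirty numbered relations. We know of no other proof. Zhang and Zhou [8] adapt the same analysis to Riccati equations. Kressner et al. [6] apply one compression routine to both residuals and iterates in a restarted Krylov method. Their analysis covers truncation errors but not rounding errors.

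In this paper we regard the two steps as calls to one routine, as in [6], and shorten the analysis of that routine by two observations.

1. Its QR factorization and its small eigenproblem combine into an *exact* spectral decomposition of a nearby $n\times n$ matrix. Truncation and PSD projection then only delete diagonal entries, and their cost is the norm of what they delete.
2. All its rounding errors can be measured against one absolute scale. The cancellation ratios $b_2$ and $b_3$ need not be carried through the argument, and are substituted once at the end.

Comparing computed factors with exactly orthogonal ones is a classical device of Wilkinson [7]. The column weighting behind the term $3u_s$ and the short concluding argument are taken from [3]. The latter follows the pattern of Carson and Higham [4] for linear systems.

Section 2.1 recalls the algorithm, Section 2.2 contains the proof, and Section 2.3 treats the Cholesky-type scheme. Section 3 concludes.

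Throughout, $\|\cdot\|$ is the Frobenius norm, or the operator norm it induces, and $\|\cdot\|_2$ is the spectral norm. We write $\kappa=\|\mathcal L\|\,\|\mathcal L^{-1}\|$. Absolute values of matrices, and inequalities between matrices, are entrywise.

## 2 Mixed-precision IR framework

### 2.1 The $LDL^T$-type IR

The following routine compresses $BNB^T$, where $B\in\mathbb R^{n\times k}$, $k\le n$, and $N$ is symmetric.

> **Fragment 2.1.** $[Z,D]=\mathrm{Compress}(B,N,\eta)$, with or without projection.
>
> 1. Compute a thin Householder QR factorization $B=UT$.
> 2. Form $H=(TN)T^T$ and its spectral decomposition $H=Q\Lambda Q^T$.
> 3. Obtain $D$ from $\Lambda$ by zeroing the entries of modulus below $\eta\|\Lambda\|_2$. With projection, also zero all negative entries.
> 4. Return $Z=UQ$ and $D$.

An implementation omits the columns of $Z$ that belong to zeros of $D$. We keep them when analyzing a call, since this changes neither the other columns nor $ZDZ^T$.

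For an iterate $Z_iY_iZ_i^T$ and a correction $Z_i^\Delta Y_i^\Delta(Z_i^\Delta)^T$, put

$$
F_i=\begin{bmatrix}Z_i&AZ_i&L\end{bmatrix},\quad
N_i=\begin{bmatrix}0&Y_i&0\\Y_i&0&0\\0&0&S\end{bmatrix},\quad
G_i=\begin{bmatrix}Z_i&Z_i^\Delta\end{bmatrix},\quad
\Upsilon_i=\begin{bmatrix}Y_i&0\\0&Y_i^\Delta\end{bmatrix}.
$$

The residual is then $F_iN_iF_i^T$ and the corrected iterate is $G_i\Upsilon_iG_i^T$. Without its stopping test, [3, Alg. 2.6] reads as follows.

> **Algorithm 2.2.** Compute $Z_1,Y_1$ from (1.1) at precision $u_s$. For $i=1,2,\dots$:
>
> 1. At precision $u_r$, form $F_i$ and $[L_i^\Delta,S_i^\Delta]=\mathrm{Compress}(F_i,N_i,\eta_r)$, without projection. Round both outputs to precision $u_s$.
> 2. At precision $u_s$, solve $\mathcal L(X_i^\Delta)+L_i^\Delta S_i^\Delta(L_i^\Delta)^T=0$ for factors $Z_i^\Delta,Y_i^\Delta$.
> 3. At precision $u_c$, compute $[Z_{i+1},Y_{i+1}]=\mathrm{Compress}(G_i,\Upsilon_i,\eta_s)$, with projection.

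### 2.2 Rounding error analysis of $LDL^T$-type IR

**Assumptions and notation.** As in [3], we work in the standard floating-point model, exclude overflow and underflow, and take the inputs of each routine to be representable. Computed quantities carry hats. Let $\gamma_n=nu/(1-nu)$ and $\tilde\gamma_n=cnu/(1-cnu)$, where the denominators are understood to be positive and a superscript indicates the precision. Following [3] and [5], the constant $c\ge1$ is left unspecified. Its value in our conclusions is an absolute multiple of its value in the hypotheses.

We use three standard error bounds, in which $g:=\sqrt k\,\tilde\gamma_{kn}$. A product with inner dimension $l$ satisfies [5, sect. 3.5]

$$
|\operatorname{fl}(P_1P_2)-P_1P_2|\le\gamma_l|P_1||P_2|. \tag{2.1}
$$

For Householder QR applied to $\widehat B\in\mathbb R^{n\times k}$, there is a matrix $U$ with orthonormal columns such that [5, Thm. 19.4 and eq. (19.13)]

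$$
\|U\widehat T-\widehat B\|\le g\|\widehat B\|,\qquad \|\widehat U-U\|\le g. \tag{2.2}
$$

The symmetric eigensolver is assumed backward stable in the usual sense [1, sect. 4.7.1]: there is an orthogonal $Q$ such that

$$
\|Q\widehat\Lambda Q^T-\widehat H\|\le g\|\widehat H\|,\qquad \|\widehat Q-Q\|\le g. \tag{2.3}
$$

This is the model [3, eq. (2.25)], expressed through the orthogonal matrix nearest to $\widehat Q$ and with the tolerance $\tilde\gamma_k$ relaxed to $g$.

For a call with projection, let $\Lambda^-=\min(\widehat\Lambda,0)$, and otherwise let $\Lambda^-=0$. The discarded negative part is $K^-:=\widehat Q\Lambda^-\widehat Q^T$. We write $K_i^-$ for this matrix in step 3 of Algorithm 2.2.

From now on, $F_i,N_i,G_i,\Upsilon_i$, the iterate $\widehat X_i$ and the correction $\widehat X_i^\Delta$ are formed exactly from the stored factors. Likewise, $\widehat R_i$ is the exact product of the rounded factors passed to the solver. Set

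$$
R_i=\mathcal L(\widehat X_i)+LSL^T=F_iN_iF_i^T,\qquad
M_i=\widehat X_i+\widehat X_i^\Delta=G_i\Upsilon_iG_i^T.
$$

Let $F_i$ have $m_i$ columns and rank $r_i$, and let $G_i$ have $p_i$ columns and rank $q_i$. The step-dependent ratios of [3], defined when $R_i,M_i\ne0$, are

$$
b_1=\frac{\|\,|A||\widehat Z_i|\,\|}{\|F_i\|},\qquad
b_2=\frac{\|N_i\|\,\|F_iF_i^T\|}{\|R_i\|}\ge1,\qquad
b_3=\frac{\|\Upsilon_i\|\,\|G_iG_i^T\|}{\|M_i\|}\ge1.
$$

In [3] the last two are written with the exact triangular QR factors of $F_i$ and $G_i$, which gives the same values. Since $\|B\|^2\le\sqrt{\operatorname{rank}B}\,\|BB^T\|$ by the Cauchy–Schwarz inequality,

$$
\|N_i\|\,\|F_i\|^2\le b_2\sqrt{r_i}\,\|R_i\|,\qquad
\|\Upsilon_i\|\,\|G_i\|^2\le b_3\sqrt{q_i}\,\|M_i\|. \tag{2.4}
$$

Our assumptions are those of [3], with the conditions involving "$\ll$" relaxed.

- **(A1)** For constants $d_1,d_2>0$, the solver achieves
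$$\|\mathcal L(\widehat X_i^\Delta)+\widehat R_i\|\le u_s\bigl(d_1\|\mathcal L\|\,\|\widehat X_i^\Delta\|+d_2\|\widehat R_i\|\bigr).$$
- **(A2)** Both calls to Fragment 2.1 obey (2.1)–(2.3), with $m_i,p_i\le n$, $\sqrt{m_i}\,\tilde\gamma^r_{m_in}<1$ and $\sqrt{p_i}\,\tilde\gamma^c_{p_in}<1$.
- **(A3)** The tolerances satisfy $0<\eta_r,\eta_s<1$, and $\eta_n$ is given by $\|K_i^-\|=\eta_n\|M_i\|$.
- **(A4)** The operator $\mathcal L$ is nonsingular and $\psi:=(d_1\kappa+d_2)u_s<1$.

The analysis will produce the following counterparts of $\phi_i$ and $\xi_i$:

$$
\begin{aligned}
\alpha_i&=\psi+\sqrt{m_i}\,\eta_r+3u_s+4\sqrt{m_i}\,u_s^2+2b_2\sqrt{r_i}\,(b_1+m_i^{3/2})\tilde\gamma_n^r,\\
\beta_i&=\sqrt{p_i}\,\eta_s+\eta_n+2b_3\sqrt{q_i}\,p_i^{3/2}\tilde\gamma_n^c.
\end{aligned} \tag{2.5}
$$

**Compression.** One lemma accounts for all the work done at precisions $u_r$ and $u_c$.

**Lemma 2.1.** *Let $M=BNB^T$. Run Fragment 2.1 on $N$ and a matrix $\widehat B$ with $\|\widehat B-B\|\le b\gamma_n\|B\|$. Assume (2.1)–(2.3), $b\gamma_n\le1$ and $g<1$. Then*

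$$
\|\widehat Z\widehat D\widehat Z^T-M\|\le\sqrt k\,\eta\|M\|+\|K^-\|+e,
\qquad
\|\widehat Z\|_2^2\,\|\widehat D\|\le\|M\|+e,
$$

*where $e=2(b+k^{3/2})\tilde\gamma_n\,\mu$ and $\mu=\|\,|N|\,\|_2\|B\|^2\le\|N\|\,\|B\|^2$.*

*Proof.* Put $\delta=b\gamma_n+g<2$, and let $O(x)$ stand for a scalar or matrix whose norm is at most an absolute constant times $x$. Since $g<1$ forces $cknu<1/2$, we have $\delta\le2c(b+k^{3/2})nu$. It therefore suffices to prove both bounds with $O(\delta\mu)$ in place of $e$. We use $\|M\|\le\mu$ and, for symmetric $C$, the inequality

$$
\|P_1CP_1^T-P_2CP_2^T\|\le\|P_1-P_2\|\bigl(\|P_1C\|+\|P_2C\|\bigr). \tag{2.6}
$$

It holds because the difference equals $(P_1-P_2)CP_1^T+P_2C(P_1-P_2)^T$.

Take $U$ and $Q$ from (2.2) and (2.3), so that $V:=UQ$ has orthonormal columns. We claim that

$$
V\widehat\Lambda V^T=M+O(\delta\mu),\qquad \widehat Z=V+O(\delta). \tag{2.7}
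$$

By (2.2), $U\widehat T=B+O(\delta\|B\|)$, and hence $\widehat T=O(\|B\|)$. Two applications of (2.1) give

$$
|\widehat H-\widehat TN\widehat T^T|\le(2\gamma_k+\gamma_k^2)\,|\widehat T||N||\widehat T|^T=O(\delta\mu).
$$

This bound is symmetric, so it also holds when $\widehat H$ is defined by one triangle of the computed product. In particular $\widehat H=O(\mu)$, and (2.3) gives $Q\widehat\Lambda Q^T=\widehat TN\widehat T^T+O(\delta\mu)$. Multiplying by $U$ and $U^T$ and using (2.6), we obtain

$$
V\widehat\Lambda V^T=(U\widehat T)N(U\widehat T)^T+O(\delta\mu)=M+O(\delta\mu).
$$

Moreover, $\|\widehat U\widehat Q-UQ\|\le3g$ and $\|\widehat Z-\widehat U\widehat Q\|\le\gamma_k\|\widehat U\|\,\|\widehat Q\|\le4k\gamma_k\le4g$. This proves (2.7).

It follows that $\|\widehat D\|\le\|\widehat\Lambda\|=\|M\|+O(\delta\mu)=O(\mu)$ and $\|\widehat Z\|_2=1+O(\delta)$, which gives the second bound. By (2.6) we also have $\widehat Z\widehat D\widehat Z^T=V\widehat DV^T+O(\delta\mu)$, so

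$$
\|\widehat Z\widehat D\widehat Z^T-M\|\le\|\widehat\Lambda-\widehat D\|+O(\delta\mu).
$$

Write $\widehat\Lambda-\widehat D=\Lambda^0+\Lambda^-$. The diagonal matrix $\Lambda^0$ consists of entries of $\widehat\Lambda$ of modulus at most $\eta\|\widehat\Lambda\|_2$. Thus

$$
\|\Lambda^0\|\le\min(1,\sqrt k\,\eta)\,\|\widehat\Lambda\|\le\sqrt k\,\eta\|M\|+O(\delta\mu).
$$

Finally, (2.3) and (2.6) give $\|\Lambda^-\|=\|Q\Lambda^-Q^T\|=\|K^-\|+O(\delta\mu)$, and the first bound follows. $\square$

**Residual factorization.** Suppose that $\alpha_i<1$. Then $b_1\gamma_n^r\le1$ and $\omega:=3u_s+4\sqrt{m_i}\,u_s^2\le1$. By (2.1), Lemma 2.1 applies to $M=R_i$ with $b=b_1$ and $K^-=0$.

Rounding the output $\widehat Z,\widehat D$ to precision $u_s$ gives $\widehat R_i=(\widehat Z+E)D'(\widehat Z+E)^T$, where $|E|\le u_s|\widehat Z|$ and $|D'-\widehat D|\le u_s|\widehat D|$. Put $z=\|\widehat Z\|_2$. Every column of $E$ has norm at most $u_sz$, and $D'$ is diagonal. Hence $\|E\|\le\sqrt{m_i}\,u_sz$ and $\|ED'\|\le u_s(1+u_s)z\|\widehat D\|$. Expanding the product,

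$$
\|\widehat R_i-\widehat Z\widehat D\widehat Z^T\|
\le z^2\|D'-\widehat D\|+\|ED'\|\,(2z+\|E\|)
\le\omega z^2\|\widehat D\|.
$$

The two bounds of Lemma 2.1, followed by (2.4), now give

$$
\|\widehat R_i-R_i\|\le(\sqrt{m_i}\,\eta_r+\omega)\|R_i\|+(1+\omega)e\le(\alpha_i-\psi)\|R_i\|, \tag{2.8}
$$

where the factor $1+\omega\le2$ is absorbed into $\tilde\gamma_n^r$.

**Solution update.** Apply Lemma 2.1 to $M=M_i$ with $b=0$. By (A3) and (2.4),

$$
\|\widehat X_{i+1}-M_i\|\le\beta_i\|M_i\|\le\frac{\beta_i}{1-\beta_i}\|\widehat X_{i+1}\|. \tag{2.9}
$$

The second inequality holds for $\beta_i<1$, because the first implies $(1-\beta_i)\|M_i\|\le\|\widehat X_{i+1}\|$.

**Residual reduction.** Let $W_i=\mathcal L(\widehat X_i^\Delta)+\widehat R_i$. Then $\|\mathcal L\|\,\|\widehat X_i^\Delta\|\le\kappa(\|W_i\|+\|\widehat R_i\|)$, so (A1) yields $\|W_i\|\le\psi(\|W_i\|+\|\widehat R_i\|)$. Solving for $\|W_i\|$, and using $\|\widehat R_i\|\le\|R_i\|+\|\widehat R_i-R_i\|$ and (2.8), we find

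$$
\|W_i\|+\|\widehat R_i-R_i\|\le\frac{\psi\|R_i\|+\|\widehat R_i-R_i\|}{1-\psi}\le\frac{\alpha_i}{1-\psi}\|R_i\|. \tag{2.10}
$$

Since $\mathcal L$ is linear,

$$
R_{i+1}=W_i-(\widehat R_i-R_i)+\mathcal L(\widehat X_{i+1}-M_i).
$$

Taking norms and inserting (2.9) and (2.10) proves part (a) of the following theorem. Part (b) follows from it, because $x_{i+1}\le\theta x_i+\sigma$ with $0\le\theta<1$ and $\sigma\ge0$ implies $x_{i+1}\le\theta^ix_1+\sigma/(1-\theta)$.

**Theorem 2.2.** *Suppose that Algorithm 2.2 satisfies (A1)–(A4), and define $\alpha_i$ and $\beta_i$ by (2.5).*

*(a) At every step with $\alpha_i<1$ and $\beta_i<1$,*

$$
\|R_{i+1}\|\le\frac{\alpha_i}{1-\psi}\|R_i\|+\frac{\beta_i}{1-\beta_i}\|\mathcal L\|\,\|\widehat X_{i+1}\|.
$$

*(b) If $\theta:=\sup_i\alpha_i/(1-\psi)<1$ and $\beta_i<1$ for all $i$, then*

$$
\limsup_{i\to\infty}\|R_i\|\le\frac{\|\mathcal L\|}{1-\theta}\,\sup_i\frac{\beta_i}{1-\beta_i}\|\widehat X_{i+1}\|.
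$$

**The first-order theorem.** Comparing (2.5) with (1.2) gives $\alpha_i\le\phi_i+4\sqrt{m_i}\,u_s^2$ and $\beta_i\le\xi_i$. Therefore

$$
\frac{\alpha_i}{1-\psi}\le\phi_i+\frac{\psi\phi_i+4\sqrt{m_i}\,u_s^2}{1-\psi},
\qquad
\frac{\beta_i}{1-\beta_i}\le\xi_i+\frac{\beta_i^2}{1-\beta_i}.
$$

Both remainders are of second order. Deleting them turns (a) and (b) into the two bounds (1.3), which are the theorem of Benner and Liu.

The hypotheses correspond in the same way. If $\phi<1$, then $\theta<1$ as soon as

$$
\psi+4u_s^2\max_i\sqrt{m_i}<1-\phi.
$$

Apart from a second-order term, this is their requirement that $\psi$ be sufficiently small. The condition $\beta_i<1$ is implicit in neglecting $\beta_i^2$ against $\beta_i$, which [3] does when it replaces $\|M_i\|$ by $\|\widehat X_{i+1}\|$.

The term in $u_s^2$ drops out of these comparisons when $\eta_r\ge4u_s^2$, since then $\alpha_i\le\phi_i$. This holds for the value $\eta_r=10^{-4}$ used in [3], with bfloat16 or any more accurate solver precision.

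One feature of both theorems deserves comment. The ratio $b_2$ has $\|R_i\|$ in its denominator, so $\phi_i<1$ and $\alpha_i<1$ fail once the residual reaches the level

$$
e_i:=2(b_1+m_i^{3/2})\tilde\gamma_n^r\|N_i\|\,\|F_i\|^2.
$$

The proof covers this regime too, if we omit the use of (2.4) in (2.8). Let $\alpha_i^0$ be $\alpha_i$ without its last term. Whenever $\alpha_i^0<1$, $\beta_i<1$ and $b_1\gamma_n^r\le1$, the bound in (a) holds with $\alpha_i^0\|R_i\|+e_i$ in place of $\alpha_i\|R_i\|$.

### 2.3 Specialization to Cholesky-type IR

In the Cholesky-type scheme [3, Alg. 2.3], $S$ and $Y_i$ are identity matrices, so $N_i$ is a permutation matrix. Compression returns the nonzero columns of $UQ|D|^{1/2}$, grouped by the signs in $D$. The two groups of the residual define two PSD correction equations, with solutions $X_i^\pm=Z_i^\pm(Z_i^\pm)^T$. The update uses

$$
G_i=\begin{bmatrix}Z_i&Z_i^+&Z_i^-\end{bmatrix},\qquad \Upsilon_i=\operatorname{blkdiag}(I,I,-I).
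$$

As in [3, sect. 2.4], assumption (A1) is imposed on $\widehat X_i^\Delta=\widehat X_i^+-\widehat X_i^-$, with $\widehat R_i$ the difference of the two rounded right-hand sides. Square roots obey the standard model. The proof changes in three places.

1. Write the computed output as $\widehat Z|\widehat D|^{1/2}$, taking the omitted columns of $\widehat Z$ from $\widehat U\widehat Q$. The matrix represented is again $\widehat Z\widehat D\widehat Z^T$. The square root and the scaling add two roundings, so $|\widehat Z-\widehat U\widehat Q|\le\gamma_{k+2}|\widehat U||\widehat Q|$. Hence (2.7) and Lemma 2.1 remain valid.
2. Conversion to precision $u_s$ perturbs only $\widehat Z$. Thus $D'=\widehat D$, and we may take $\omega=2u_s+\sqrt{m_i}\,u_s^2$.
3. We have $\|\,|N_i|\,\|_2=\|N_i\|/\sqrt{m_i}$ and $\|\,|\Upsilon_i|\,\|_2=\|\Upsilon_i\|/\sqrt{p_i}$. The bounds on $\mu$ obtained from (2.4) improve by these factors.

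Theorem 2.2 therefore holds for this scheme with

$$
\begin{aligned}
\alpha_i&=\psi+\sqrt{m_i}\,\eta_r+2u_s+\sqrt{m_i}\,u_s^2+2b_2\sqrt{r_i/m_i}\,(b_1+m_i^{3/2})\tilde\gamma_n^r,\\
\beta_i&=\sqrt{p_i}\,\eta_s+\eta_n+2b_3\sqrt{q_i/p_i}\,p_i^{3/2}\tilde\gamma_n^c.
\end{aligned}
$$

To first order, this implies the bounds of [3, sect. 2.4].

## 3 Conclusions

The residual theorem of Benner and Liu follows from one fact about compression: the computed output is close to a truncation of an exact spectral decomposition of a nearby matrix. This fact serves the residual factorization and the solution update in both factor formats. When the coefficients $\alpha_i$ and $\beta_i$ are below one, it gives a residual recurrence that includes the higher-order terms and has half the truncation terms of (1.2). As in [3], the accuracy (A1) of the inner solver and the size $\eta_n$ of the discarded negative part are inputs to the analysis, and must be established separately for a particular solver.
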